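\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amsthm,amssymb}
\newtheorem{Prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{thm}{Theorem}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newcommand{\St}{\mathcal{S}}
\newcommand{\T}{\mathcal{T}}
\DeclareMathOperator{\spn}{span}

\begin{document}
\title{Concavity of Entropy and the Shape of the State Space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The entropy of a point in a finite dimensional convex body is the infimum of the
Shannon entropies of its decompositions into pure states. We determine the bodies
on which this function is concave, under either of two smoothness conditions. If
the set of pure states has a tangent space at each point, the entropy is concave
exactly when the body is a direct sum of state spaces of Euclidean Jordan algebras
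and smooth strictly convex bodies. For an arbitrary body, the entropy is concave
and differentiable inside every face exactly when the body is such a sum and the
strictly convex summands are centrally symmetric. This identifies the state spaces
on which information divergence is a Bregman divergence on every face. Neither
theorem assumes spectrality, self-duality or symmetry. There are further examples
when both smoothness conditions fail, and these are not classified here.
\end{abstract}

\section{Introduction}

Mixing should not decrease entropy. In statistical mechanics this is a form of the
second law, and in information theory it is the reason why information divergence
is non-negative. The statement makes sense on any convex set, because Uhlmann
\cite{Uhlmann} gave a definition of entropy that refers only to mixtures:
\[
H(x)=\inf\Big\{-\sum_i t_i\ln t_i \;:\; x=\sum_i t_ip_i
\text{ is a mixture of pure states } p_i\Big\}.
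\]
This is Shannon entropy on a simplex and von Neumann entropy on density matrices.
On a square it is not concave. Harremo\"es \cite{H1,H2} defines information
divergence as the Bregman divergence generated by $-H$ when $H$ is concave, and he
poses the problem of characterizing the convex sets where this happens.

Concavity is known to hold for Jordan algebras \cite{H2,H4}. Barnum et al.\
\cite{Barnum} proved that it fails for every polytope other than a simplex, and
they suggested that it might serve as an axiom for quantum theory. Known
derivations of Jordan algebras start from other assumptions. Alfsen and Shultz
\cite{AS} use spectrality together with properties of pure states, and Barnum and
Hilgert \cite{BH} use spectrality together with transitivity on frames. For bodies
of rank two, monotonicity of a Bregman divergence leads to a ball \cite{H3}. The
recent paper \cite{PIO} uses capacity saturation and third order regularity of a
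differently defined entropy.

We solve the characterization problem when the pure states form a smooth set, and
also when the entropy is differentiable inside every face. In both cases a state
space with concave entropy that is neither strictly convex nor a direct sum
consists of the density matrices over the real numbers, the complex numbers, the
quaternions or the octonions. First we show, without any smoothness, that
concavity of the entropy makes the largest weight of a pure state a convex
function. Secondly, we use the tangents of this function to construct
measurements, projections and finally a Jordan product.

\section{Structure of the state space}

A \emph{state space} $\St$ is a non-empty finite dimensional compact convex set.
We regard it as the base $\{x\in C: u(x)=1\}$ of a cone $C$ that spans a vector
space $V$ of dimension $n$. The linear functional $u$ is the \emph{trace}, and
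$x\le y$ means $y-x\in C$. Faces of $\St$ are identified with faces of $C$, and
$\St$ counts as a face. The \emph{pure states} are the extreme points of $\St$. A
\emph{test} is a linear functional $f$ with $0\le f\le u$ on $C$. The \emph{direct
sum} of state spaces is obtained by forming the direct sum of the cones and adding
the traces.

A \emph{Jordan state space} is the set of positive elements of trace 1 in a
Euclidean Jordan algebra, i.e.\ a finite dimensional formally real Jordan algebra.
By the theorem of Jordan, von Neumann and Wigner it is a direct sum of balls, sets
of real, complex or quaternionic density matrices, and sets of octonionic
$3\times3$ density matrices. We refer to \cite{FK} for standard facts about these
algebras.

An \emph{oval} is a state space of positive dimension in which every boundary
point is pure and has a unique supporting hyperplane. It is \emph{balanced} if it
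is centrally symmetric. An interval counts both as an oval and as an ellipsoid.

For a pure state $p$ let $Z_p$ be the cone of all limits of sequences $z_k$ such
that $p+\varepsilon_kz_k$ is a multiple of a pure state for some
$\varepsilon_k\downarrow0$. We have $Z_p+\mathbb{R}p=Z_p$. A positive functional
that vanishes at $p$ is non-negative on $Z_p$.

\begin{Definition}
The state space is \emph{regular} if $Z_p$ is a linear space for every pure
state $p$.
\end{Definition}

Regularity says that the set of pure states has a tangent space at each point. It
holds if this set is a finite disjoint union of compact $C^1$ submanifolds without
boundary. Thus polytopes, ovals, Jordan state spaces and their direct sums are
regular.

\section{Optimal decompositions}

Put $\eta(t)=-t\ln t$ and $h(t)=\eta(t)+\eta(1-t)$. Extend $H$ to $C$ by
$H(tx)=tH(x)$, so that concavity on $\St$ and on $C$ are equivalent.

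\begin{Definition}
The \emph{largest weight} of $x\in C$ is
\[
\lambda(x)=\sup\{t : tp\le x\text{ for some pure state }p\},
\]
and we put $\mu(x)=u(x)-\lambda(x)$. A pure state $p$ with $\lambda(x)p\le x$ is a
\emph{leading state} of $x$. A decomposition that attains $H(x)$ is
\emph{optimal}.
\end{Definition}

The function $\lambda$ is homogeneous and increasing, and hence continuous in the
interior of $C$. The values of $H$ and $\lambda$ on a face can be computed within
that face.

\begin{lem}\label{lem:bounds}
Every state satisfies $H\ge-\ln\lambda$ and
$\eta(\mu)\le H\le\eta(\mu)+(1+\ln n)\mu$. Both $H$ and $\mu$ vanish exactly at
the pure states.
\end{lem}
\begin{proof}
A decomposition whose largest coefficient is $t\le\lambda$ has entropy at least
$\eta(1-t)$ and at least $-\ln t\ge1-t$. If $1-t\le1/e$, the first bound is at
least $\eta(\mu)$. Otherwise the second exceeds $1/e\ge\eta(\mu)$. If
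$x=tp+(1-t)y$, Carath\'eodory's theorem gives $H(x)\le h(t)+(1-t)\ln n$. Let
$t\to\lambda$ and use $\eta(t)\le1-t$ to get the upper bound.

If $\mu(x)=0$, then $x$ is a limit of pure states of the smallest face containing
$x$. Since $x$ is in the relative interior of that face, the face is a point. As
$\mu<1$, the functions $H$ and $\mu$ have the same zeros.
\end{proof}

It follows that if $x_\delta\in C$ has a non-zero limit as $\delta\downarrow0$ and
$\mu(x_\delta)=O(\delta)$, then
\begin{equation}\label{eq:asym}
H(x_\delta)=\mu(x_\delta)\ln(1/\delta)+O(\delta).
\end{equation}

\begin{lem}\label{lem:cont}
Let $\phi$ be $H$ or $\mu$. If $\phi$ is concave, then it is continuous on $\St$
and the set of pure states is compact.
\end{lem}
\begin{proof}
Joining decompositions gives
$\phi((1-\varepsilon)x+\varepsilon y)\le(1-\varepsilon)\phi(x)+\omega(\varepsilon)$
for all states $x,y$, where $\omega(\varepsilon)\to0$ as $\varepsilon\to0$. Fix
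$\varepsilon>0$ and an interior state $y$. If $x$ and $x'$ are sufficiently close,
then $(1-\varepsilon)x+\varepsilon y=(1-\varepsilon)x'+\varepsilon y'$ for a state
$y'$. Concavity gives
$(1-\varepsilon)\phi(x)\le(1-\varepsilon)\phi(x')+\omega(\varepsilon)$. Thus
$\phi$ is continuous and its zero set is compact.
\end{proof}

Under these conditions leading states exist. So do optimal decompositions, since
concavity of Shannon entropy allows us to consider only linearly independent pure
states.

\begin{Prop}\label{prop:convex}
If $H$ is concave, then $\lambda$ is convex.
\end{Prop}
\begin{proof}
The function $H$ is non-negative, homogeneous and concave, so it is increasing.
Fix a pure state $p$ and an interior point $x$ of $C$, and put $m(t)=\mu(p+tx)$.
For a given $t>0$ write $p+tx=\alpha q+y$ with $q$ pure, $y\in C$ and $u(y)=m(t)$.
For $\delta>0$ we have
\[
\alpha q+\delta x\le\alpha q+\frac{\delta}{t}(\alpha q+y).
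\]
The value of $\mu$ is at most $\delta u(x)$ on the left and at most
$\delta m(t)/t$ on the right. Since $H$ is increasing, (\ref{eq:asym}) gives
$\mu(\alpha q+\delta x)\le\delta m(t)/t+o(\delta)$. Hence
\[
m(t+\delta)\le u(y)+\mu(\alpha q+\delta x)\le\frac{t+\delta}{t}\,m(t)+o(\delta).
\]
The continuous function $m(t)/t$ has non-positive upper right derivative
everywhere, so it is non-increasing. Therefore
\[
c_p(x):=\lim_{t\downarrow0}\frac{m(t)}{t}\ \ge\
\lim_{t\to\infty}\frac{m(t)}{t}=\mu(x).
\]
If $p$ is a leading state of $x$, then $m(t)\le t\mu(x)$ and equality holds. By
(\ref{eq:asym}) we have $c_p(x)=\lim_{t\downarrow0}H(p+tx)/\eta(t)$, which is
concave in $x$. Thus $\mu=\min_pc_p$ is concave in the interior of $C$. Finally,
$\lambda$ is increasing, and it is upper semi-continuous by Lemma \ref{lem:cont}.
Hence $\lambda(x+\varepsilon y)\to\lambda(x)$ as $\varepsilon\downarrow0$ for all
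$x,y\in C$, and convexity extends to the boundary.
\end{proof}

For a pure state $p$ let $\T_p$ be the set of tests $f$ with $f\le\lambda$ on $C$
and $f(p)=1$. If $p_k\to p$ and $f_k\in\T_{p_k}$, then every limit point of
$(f_k)$ belongs to $\T_p$.

\begin{lem}\label{lem:tangent}
Assume that $\lambda$ is convex. Let $p$ be pure and let $x\in C$.
\begin{itemize}
\item[(a)] The set $\T_p$ is non-empty, and its members equal 1 at no state other
than $p$.
\item[(b)] Let $f\in\T_p$. Then $p$ is a leading state of $x$ if and only if
$f(x)=\lambda(x)$.
\item[(c)] There exist $f\in\T_p$, $z\in Z_p$ and $y\in C$ such that
\[
x=z+y,\qquad f(y)=0,\qquad u(z)=f(x)=\max_{g\in\T_p}g(x).
\]
\end{itemize}
\end{lem}
\begin{proof}
(a) The function $v\mapsto\inf\{\lambda(y):y\in C,\ y\ge v\}$ is sublinear on $V$,
equals $\lambda$ on $C$ and vanishes on $-C$. The Hahn--Banach theorem gives a
member $f$ of $\T_p$. The states where $f=1$ form a convex set of pure states,
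hence a single point.

(b) If $\lambda(x)p\le x$, then $\lambda(x)\le f(x)\le\lambda(x)$. Conversely,
assume $f(x)=\lambda(x)$. Let $q$ be a leading state of $x+p$ and let $g\in\T_q$.
Then
\[
\lambda(x)+1=f(x+p)\le\lambda(x+p)=g(x+p)\le\lambda(x)+g(p).
\]
Hence $q=p$ and $(\lambda(x)+1)p\le x+p$.

(c) Write $p+\varepsilon x=\alpha_\varepsilon p_\varepsilon+y_\varepsilon$, where
$p_\varepsilon$ is a leading state and
$\alpha_\varepsilon=\lambda(p+\varepsilon x)\ge1$. Choose
$f_\varepsilon\in\T_{p_\varepsilon}$. Then $u(y_\varepsilon)\le\varepsilon u(x)$
and $f_\varepsilon(y_\varepsilon)=0$, and every $g\in\T_p$ satisfies
\[
g(x)\le(\alpha_\varepsilon-1)/\varepsilon\le f_\varepsilon(x).
\]
Along a sequence $\varepsilon\downarrow0$ we have
$y_\varepsilon/\varepsilon\to y\in C$ and $f_\varepsilon\to f\in\T_p$. Then
$f(y)=0$, and $z=x-y=\lim(\alpha_\varepsilon p_\varepsilon-p)/\varepsilon$ lies in
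$Z_p$. Moreover $g(x)\le u(z)\le f(x)$ for all $g\in\T_p$, including $g=f$.
\end{proof}

\begin{Definition}
Assume that $\lambda$ is convex. Pure states $p$ and $q$ are \emph{orthogonal},
written $p\perp q$, if all members of $\T_p$ vanish at $q$ and all members of
$\T_q$ vanish at $p$. A \emph{frame} is a maximal family of pairwise orthogonal
pure states.
\end{Definition}

Orthogonal states are linearly independent, so frames are finite.

\section{Examples}\label{sec:ex}

The \emph{measurement entropy} $\hat H(x)$ of a state is the infimum of
$\sum_j\eta(g_j(x))$ over finite families of tests that have sum $u$ and lie on
extreme rays of the dual cone \cite{Barnum,Kimura}. It is an infimum of concave
functions, so it is always concave.

\subsection{Strictly convex sets}\label{sec:strict}

Assume that $\St$ has positive dimension and that all its boundary points are
pure. For states $x,y$ let $\gamma_y(x)$ be the least $t\in[0,1]$ with
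$(1-t)y\le x$. This is a convex function of $x$. It is the weight of the point
where the ray from $y$ through $x$ leaves $\St$, so $\lambda=\max_y\gamma_y$ is
convex.

If $x$ is not pure and $x=\lambda(x)p+\mu(x)q$ with $p$ pure, then $q$ is on the
boundary and hence pure. Thus $\lambda\ge1/2$. The vector $(\lambda,1-\lambda)$
majorizes every probability vector with entries at most $\lambda$, and therefore
\begin{equation}\label{eq:two}
H(x)=h(\lambda(x)).
\end{equation}
This function is concave, because $h$ is concave and decreasing on $[1/2,1]$. If
$\St$ is the unit ball of a norm, then $\lambda(x)=(1+\|x\|)/2$.

A test $g$ on an extreme ray vanishes at some state $y$, so
$g\le\gamma_y\le\lambda$. Hence $\hat H\ge h(\lambda)$. On an oval every non-zero
test that vanishes at a state lies on an extreme ray. For $f\in\T_p$ the tests $f$
and $u-f$ vanish at $q$ and $p$, and this pair gives $\hat H(x)=H(x)$. For pure
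$x$ we use instead a test $f$ with $f(x)=1$ and minimum 0. Thus $\hat H=H$ on
ovals.

\subsection{Jordan algebras and direct sums}\label{sec:sums}

For a Jordan state space the equality $H=\hat H$ appears in \cite{H4}, and we
include a short proof. Let $x=\sum\alpha_ip_i$ be a spectral decomposition and let
$x=\sum t_jq_j$ be any decomposition into pure states. In the subalgebra spanned
by the face of $x$ the element $x$ is invertible. The quadratic representation of
$x^{-1/2}$ maps $t_jq_j$ to an element of rank one below the unit, so
$t_j\langle q_j,x^{-1}\rangle\le1$. Jensen's inequality gives
$-\ln t_j\ge-\langle q_j,\ln x\rangle$, and summation gives
$H(x)=\sum\eta(\alpha_i)$.

Tests on extreme rays have the form $c_j\langle q_j,\cdot\rangle$ with $c_j\le1$.
If they add up to $u$, the numbers $c_j\langle q_j,p_i\rangle$ have sum 1 over $j$
and sum at most 1 over $i$. Concavity of $\eta$ gives
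$\hat H(x)\ge\sum\eta(\alpha_i)$, and the spectral measurement gives equality.

In a direct sum each pure state and each extreme ray of the dual cone belongs to
one summand. For states $x_k$ in different summands we get
\begin{equation}\label{eq:sum}
H\Big(\sum t_kx_k\Big)=\sum\eta(t_k)+\sum t_kH(x_k),
\end{equation}
and the same formula holds for $\hat H$. Hence $H=\hat H$ on every direct sum of
Jordan state spaces and ovals.

\subsection{Wedges}\label{sec:wedge}

Let $W\ne\{0\}$ be a closed convex cone in a Euclidean space such that
$\langle w,w'\rangle\ge0$ for $w,w'\in W$. Put
\[
\St=\{(s,w)\in\mathbb{R}\times W: s^2+|w|^2\le1\}.
\]
The simplest case is a half disc. The pure states are the points of norm 1. If
$x=(s,w)=tp+(1-t)y$ with $p$ pure, then $\langle x,y\rangle\ge-|s|$, so
$t^2\le|x|^2+2(1-t)|s|+(1-t)^2$. This means that $t\le\gamma(|s|,w)$, where
\[
\gamma(s,w)=\frac{1+s}{2}+\frac{|w|^2}{2(1+s)},\qquad\gamma(-1,0)=0.
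\]
Equality is attained with $y$ equal to one of the pure states $(\pm1,0)$. On $\St$
we have $\gamma(|s|,w)=\max\{\gamma(s,w),\gamma(-s,w)\}$, so $\lambda$ is convex.
Equation (\ref{eq:two}) holds as before, and $H$ is concave.

The pure states form a connected set and $\{w=0\}$ is an edge, so $\St$ is not a
direct sum of Jordan state spaces and ovals. The faces that contain this edge
correspond to the faces of $W$, and $W$ can be any non-zero closed pointed cone up
to linear isomorphism. Thus concavity without smoothness allows faces to be
arranged as in an arbitrary convex body.

\section{Concavity conditions}

We can now state the two main results.

\begin{thm}\label{thm:A}
For a regular state space the following conditions are equivalent.
\begin{itemize}
\item The entropy equals the measurement entropy.
\item The entropy is concave.
\item The largest weight is convex.
\item The state space is a direct sum of Jordan state spaces and ovals.
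\end{itemize}
\end{thm}

\begin{thm}\label{thm:B}
For an arbitrary state space the following conditions are equivalent.
\begin{itemize}
\item The entropy is concave, and its restriction to each face is differentiable
in the relative interior of that face.
\item The state space is a direct sum of Jordan state spaces and balanced ovals.
\end{itemize}
\end{thm}

By Section \ref{sec:ex} and Proposition \ref{prop:convex}, only the implication
from the third condition to the fourth remains in Theorem \ref{thm:A}. In the next
three subsections we therefore assume that $\St$ is regular, that it has more than
one point, and that $\lambda$ is convex. Theorem \ref{thm:B} is proved in the last
subsection.

\subsection{Tests and projections}

Since $Z_p$ is a linear space, a positive functional that vanishes at $p$ vanishes
on all of $Z_p$. We shall see that there is a smallest test that accepts $p$ with
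certainty. A property of this kind is taken as an axiom by Niestegge
\cite{Niestegge}.

\begin{lem}\label{lem:tests}
Each $\T_p$ consists of a single test $f_p$, which depends continuously on $p$.
\begin{itemize}
\item[(a)] If $b$ is a positive functional and $b-\beta u$ vanishes on $Z_p$, then
$b\ge\beta f_p$. In particular, $f_p$ is the smallest test that equals 1 at $p$.
\item[(b)] If $f_p(q)=0$, then $p\perp q$. A test that equals 1 at orthogonal
states $p_1,\dots,p_k$ dominates $\sum f_{p_i}$.
\item[(c)] For every frame $\sum f_{p_i}=u$. Every linear functional has the form
$\sum\beta_if_{p_i}$ for some frame, with $\beta_i\ge0$ if the functional is
positive.
\end{itemize}
\end{lem}
\begin{proof}
For $b$ as in (a), Lemma \ref{lem:tangent}(c) gives
$b(x)\ge b(z)=\beta u(z)=\beta\max_{g\in\T_p}g(x)$. This applies with $\beta=1$ to
any test $b$ with $b(p)=1$, because $u-b$ is positive and vanishes at $p$. Thus
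$\T_p$ has one element and (a) holds. Continuity follows from uniqueness.

If $f_p(q)=0$, then $u-f_p\ge f_q$, so $f_q(p)=0$. The rest of (b) follows by
subtracting the tests $f_{p_i}$ one at a time.

Let $b\ne0$ be a positive functional with maximum $\beta$ at a pure state $p$. By
(a) the functional $b-\beta f_p$ is positive. It vanishes at $p$, and $p$ is
orthogonal to every pure state where $b$ vanishes. For a frame this shows that
$u-\sum f_{p_i}=0$. Repeating the step writes $b$ as a positive combination of
tests of orthogonal states. A general functional becomes positive when a multiple
of $u$ is added.
\end{proof}

\begin{lem}\label{lem:sep}
Let $F$ be a face of $C$ and let $v\in\spn F$. If $f_q(v)=0$ for all pure
$q\in F$, then $v=0$.
\end{lem}
\begin{proof}
We use induction on the dimension of $F$, starting from $F=\{0\}$. Take $x$ in the
relative interior of $F$ and $x'=x+\varepsilon v\in F$. On $F$ we have
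$\lambda=\max_{q\in F}f_q$, so $\lambda(x')=\lambda(x)$. By Lemma
\ref{lem:tangent}(b) a leading state $q$ of $x$ is also a leading state of $x'$.
Both $x-\lambda(x)q$ and $x'-\lambda(x)q$ lie in the smaller face
$F\cap\{f_q=0\}$, so $v$ lies in its span.
\end{proof}

Put $G_p=\{x\in C:f_p(x)=0\}$. Lemma \ref{lem:tangent}(c) gives
$C\subseteq Z_p+G_p$. For pure $q\in G_p$ the test $f_q$ vanishes on $Z_p$, so
Lemma \ref{lem:sep} gives $V=Z_p\oplus\spn G_p$. Let $P_p$ be the projection onto
the second summand. It maps $C$ onto $G_p$, and
\begin{equation}\label{eq:inv}
b\circ P_p=b\quad\text{for every positive functional $b$ with $b(p)=0$.}
\end{equation}
In particular $u\circ P_p=u-f_p$. These maps play the role of the compressions in
\cite{AS}.

If $p\perp q$, then $P_p$ and $P_q$ commute. Indeed, $P_pP_q$ is positive and maps
$p$ to 0, so $P_pP_q=P_pP_qP_p$ by (\ref{eq:inv}). Also $f_p\circ P_q=f_p$, so
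$P_q$ preserves $G_p$ and $P_pP_qP_p=P_qP_p$.

\subsection{Lines}

The next proposition is the decisive step. It corresponds to the covering law of
quantum logic.

\begin{Prop}\label{prop:cover}
For any pure states $p$ and $q$ there is a pure state $s\perp p$ with
$f_p(q)+f_s(q)=1$.
\end{Prop}
\begin{proof}
Fix $p$ and let $B$ be the convex hull of the functionals $u-f_p-f_s$ with
$s\perp p$. By Lemma \ref{lem:tests} this is a non-empty compact set of positive
functionals that vanish at $p$. Let the pure state $r$ maximize
$\Phi=\min_{b\in B}b$ among all pure states, and put $\beta=\Phi(r)$. We must show
that $\beta=0$.

Let $z=\lim z_k\in Z_r$, where $r+\varepsilon_kz_k$ is a multiple of a pure state.
There are $b_k\in B$ with $(b_k-\beta u)(r+\varepsilon_kz_k)\le0$. Since
$b_k(r)\ge\beta$, we get $(b_k-\beta u)(z_k)\le0$. Thus for every $z\in Z_r$ some
$b\in B$ satisfies $(b-\beta u)(z)\le0$. Since $Z_r$ is a linear space, the
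restrictions of the functionals $b-\beta u$ to $Z_r$ form a compact convex set
that cannot be strictly separated from 0. Hence $b-\beta u$ vanishes on $Z_r$ for
some $b\in B$.

Lemma \ref{lem:tests}(a) gives $0=b(p)\ge\beta f_r(p)$. If $\beta>0$, then
$r\perp p$. But then $u-f_p-f_r$ belongs to $B$ and vanishes at $r$, which
contradicts $\Phi(r)>0$.
\end{proof}

\begin{lem}\label{lem:line}
Let $p\ne q$ be pure and let $s$ be as in Proposition \ref{prop:cover}. The
smallest face containing $p$ and $q$ is
\[
L=\{x\in C:f_p(x)+f_s(x)=u(x)\}.
\]
It is an oval, and $P_px=f_s(x)s$ for $x\in L$.
\end{lem}
\begin{proof}
The set $L$ is the zero set in $C$ of the positive functional $e=u-f_p-f_s$, so it
is a face. By (\ref{eq:inv}) the map $P_p$ sends $L$ into $L\cap G_p$, which is
the ray through $s$. Taking traces gives the formula for $P_px$.

Extend $p,s$ to a frame and let $\Pi$ be the product of the projections belonging
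to the added states. Then $\Pi$ maps $C$ onto $L$ and fixes $L$. If a functional
$b$ is positive on $L$ and vanishes at $p$, then (\ref{eq:inv}) applied to
$b\circ\Pi$ gives $b=b(s)f_s$ on $L$. So $L$ has a unique supporting hyperplane at
$p$, and this hyperplane contains no other state of $L$.

Let $r\ne p$ be pure in $L$. Choose $s'\perp r$ with $f_r(p)+f_{s'}(p)=1$, and let
$L'$ be the face defined by $r$ and $s'$. Then $P_rp$ is a non-zero multiple of
$s'$, and $e(P_rp)=e(p)=0$. Thus $s'\in L$, and Lemma \ref{lem:tests}(b) gives
$f_p+f_s\ge f_r+f_{s'}$. Hence $L'\subseteq L$, and by symmetry $L'=L$. The
statement about supporting hyperplanes therefore holds at every pure state of $L$.
It follows that $L$ is an oval, with $p+q$ in its relative interior.
\end{proof}

We call $L$ the \emph{line} $pq$, and we call $s$ the \emph{antipode} of $p$ on
$L$. It is the only state of $L$ orthogonal to $p$. A line is determined by any
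two of its pure states. It is \emph{trivial} if it is an interval, in which case
its two pure states are orthogonal.

\begin{lem}\label{lem:persp}
Let $r$ be a pure state outside a line $L$. Then $P_r$ is injective on $\spn L$,
maps $L$ into a line, and maps pure states of $L$ to multiples of pure states.
\end{lem}
\begin{proof}
For pure $p\in L$ the element $P_rp$ is a positive multiple of the antipode of $r$
on $rp$. If distinct pure states $p,q\in L$ had proportional images, then
$rp=rq=L$, which is false. Every vector in $\spn L$ is a linear combination of two
pure states of $L$, as we see by taking a plane through the vector and an interior
point. This gives injectivity. Every element of $L$ is dominated by a multiple of
$p+q$, so its image lies in the line generated by $P_rp$ and $P_rq$.
\end{proof}

These maps are perspectivities in the sense of projective geometry. We combine
them with a rescaling argument of a kind that goes back to Benz\'ecri
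\cite{Benzecri}.

\begin{Prop}\label{prop:ell}
A non-trivial line $L$ that shares a pure state with another non-trivial line is
an ellipsoid.
\end{Prop}
\begin{proof}
Let $p$ be the common state, let $p'$ be its antipode on $L$, and let $q$ be its
antipode on the other line. The element $P_{p'}q$ is a multiple of a pure state
$r$ that is orthogonal to $p'$ and, by (\ref{eq:inv}), to $p$. Since $P_{p'}p=p$,
Lemma \ref{lem:persp} shows that the line $pr$ is non-trivial. Fix a pure state
$s\ne p,r$ on it.

Let $E$ be the face where $f_p+f_{p'}+f_r=u$. Then $E\cap G_r=L$, and $P_w$
preserves $E$ for every pure $w\in E$. For pure $w\in E\setminus L$ the map
$T_w=P_rP_w$ therefore sends $L$ into $L$. The line containing $P_wL$ lies in
$G_w$, and $r\notin G_w$. By two applications of Lemma \ref{lem:persp} the map
$T_w$ is injective on $\spn L$ and maps the boundary of $L$ into itself. Hence it
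is a linear automorphism of the cone $L$.

Let $a\ne p,p'$ be pure in $L$, and let $w$ be the antipode of $s$ on the line
$sa$. We have $f_a(s)=f_a(P_rs)=f_p(s)f_a(p)>0$, so $w\ne a$. As $s\notin L$, it
follows that $w\notin L$. Now $P_wa$ is a multiple of $s$, so $T_wa$ is a multiple
of $p$. Thus every pure state of $L$ other than $p'$ is mapped to $p$ by a
projective automorphism of $L$.

By Alexandrov's theorem the boundary of $L$ has a second order expansion at almost
every point. Hence it has one at every point other than $p'$. One end point of a
Euclidean diameter of $L$ differs from $p'$. At that point $L$ touches a
containing ball, so the second order term is positive definite. Projective maps
preserve this property, so it holds at $p$.

Let $W$ be the subspace of $\spn L$ where $f_p=f_{p'}=0$. Since $L$ is an oval,
\[
L\cap\{f_p=1\}=\{p+\xi+\tau p':\xi\in W,\ \tau\ge\varphi(\xi)\}
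\]
for a finite convex function $\varphi$ that is positive away from 0. We have shown
that $\varphi(\xi)=Q(\xi)+o(|\xi|^2)$ for a positive definite quadratic form $Q$.

Let $s'$ be the antipode of $s$ on $pr$. Then $T_sp'=p'$ and $T_sp=cp$, where
$c=f_{s'}(p)f_p(s')$ lies strictly between 0 and 1. The map $T_s$ preserves the
supporting hyperplanes at $p$ and $p'$, so it preserves $W$. Put $A=cT_s^{-1}$.
This automorphism of $L$ maps $p+\xi+\tau p'$ to $p+A\xi+c\tau p'$, so
$\varphi(A\xi)=c\varphi(\xi)$. Hence $A^k\xi\to0$ and
\[
\varphi(\xi)=c^{-k}\varphi(A^k\xi)=\lim_{k\to\infty}c^{-k}Q(A^k\xi).
\]
A pointwise limit of quadratic forms is a quadratic form. So $L$ is a Lorentz
cone, and its base is an ellipsoid.
\end{proof}

\subsection{The Jordan product}

The following construction of a product from projections is due to Alfsen and
Shultz \cite{AS}.

\begin{Prop}\label{prop:jordan}
If every line is an ellipsoid, then $\St$ is a Jordan state space.
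\end{Prop}
\begin{proof}
Let $p\ne q$ have antipodes $p'$ and $q'$ on the line $pq$. Represent this line as
a unit ball. Then $f_p(q)=(1+\cos\theta)/2=f_q(p)$, where $\theta$ is the angle
between $p$ and $q$, and $p+p'=q+q'$. Define the linear map
$J_px=\frac12(x+f_p(x)p-P_px)$. Lemma \ref{lem:line} gives
\[
J_pq=\tfrac12\big(p+q-(1-f_p(q))(p+p')\big)=J_qp.
\]
The expressions $\langle p,q\rangle=f_p(q)$ and $p\bullet q=J_pq$ are symmetric,
and each is the restriction of a linear function of $q$. They therefore extend to
a symmetric bilinear form and a commutative bilinear product on $V$.

By Lemma \ref{lem:tests}(c) the map $x\mapsto\langle x,\cdot\rangle$ is onto the
dual space. So it is bijective, and every $x\in V$ has the form $\sum\alpha_ip_i$
for a frame. We have $p_i\bullet p_j=\delta_{ij}p_i$, so
$x\bullet x=\sum\alpha_i^2p_i$. The maps $J_{p_i}$ commute, because the
projections $P_{p_i}$ and the maps $x\mapsto f_{p_i}(x)p_i$ all commute. Hence
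multiplication by $x$ commutes with multiplication by $x\bullet x$, which is the
Jordan identity. The algebra is formally real, since
$u(x\bullet x)=\sum\alpha_i^2$. Since $\alpha_i=f_{p_i}(x)$, the cone of squares
is $C$. The pure states are the primitive idempotents, so $u$ is the Jordan trace.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:A}]
If all lines are ellipsoids, apply Proposition \ref{prop:jordan}. Otherwise let
$L$ be a line that is not an ellipsoid. By Proposition \ref{prop:ell} every line
from a pure state in $L$ to a pure state outside $L$ is trivial. The pure states
outside $L$ therefore generate the face $C'=\bigcap_{p\in L}G_p$. Lemma
\ref{lem:sep} gives $\spn L\cap\spn C'=\{0\}$, so $C=L\oplus C'$. If $C'\ne\{0\}$,
its state space is regular and has convex largest weight, and induction on the
dimension completes the proof.
\end{proof}

\subsection{Differentiability}

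Call a direct sum of Jordan state spaces and balanced ovals \emph{standard}. Its
faces are standard. Its entropy is concave, and it is differentiable in the
interior by (\ref{eq:sum}) and the formulas for the summands. At the center of an
oval we use $h'(1/2)=0$. This proves one half of Theorem \ref{thm:B}.

A frame of a standard space consists of a Jordan frame or an antipodal pair from
each summand. So all frames have the same number of elements, the \emph{rank}, and
the same sum $o$. We have $\lambda(o)=1$, and the maximal entropy is the logarithm
of the rank.

Moreover, optimal decompositions in a standard space are orthogonal. Indeed, any
two terms form an optimal decomposition of their sum. This sum lies in an oval by
Lemma \ref{lem:line}. By (\ref{eq:two}) one of the two coefficients is its largest
weight, and Lemmas \ref{lem:tangent}(b) and \ref{lem:tests}(b) give orthogonality.

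\begin{proof}[Proof of Theorem \ref{thm:B}]
Assume the first condition, and assume that $\St$ is not a point. By Proposition
\ref{prop:convex} and Lemma \ref{lem:cont} the function $\lambda$ is convex, and
both $\lambda$ and $H$ are continuous. By induction on the dimension all proper
faces are standard. Let $\rho$ be the largest rank of a proper face.

Suppose first that $\rho=1$, so that Section \ref{sec:strict} applies. By
(\ref{eq:two}) the function $\lambda$ is differentiable at interior states where
$\lambda>1/2$. Its derivative there is a non-constant test by Lemma
\ref{lem:tangent}. So the minimum of $\lambda$ is $1/2$, and a minimizer bisects
every chord through it. Thus $\St$ is the unit ball of a norm. The norm is smooth
because $\lambda(x)=(1+\|x\|)/2$, and $\St$ is a balanced oval.

From now on let $\rho\ge2$. We shall prove that $\St$ is regular. Three
observations will be used.
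\begin{itemize}
\item[(i)] \emph{If $p$ and $q$ lie in a proper face and $f(q)=0$ for some
$f\in\T_p$, then $p\perp q$.} The members of $\T_p$ and $\T_q$ restrict to the
tests $f_p$ and $f_q$ of that face, where Lemma \ref{lem:tests} applies.

\item[(ii)] \emph{A frame $p_1,\dots,p_k$ has $k\le\rho+1$. If $k\ge2$ and
$f_i\in\T_{p_i}$, then the $f_i$ have no common zero in $\St$.} All the states but
$p_i$ lie in the proper face $\{f_i=0\}$. A common zero can be chosen pure. It
would lie in a proper face together with any given $p_j$, so by (i) it would be
orthogonal to the whole frame.

\item[(iii)] \emph{An optimal decomposition $x=\sum t_ip_i$ with at least three
terms is orthogonal.} The function $S(y)=H(y)+\eta(u(y))$ is concave on $C$, and
it is the minimum of $\sum\eta(\tau_j)$ over decompositions $y=\sum\tau_jq_j$. The
strictly concave function $t\mapsto\eta(t)+S(x-tp_i)$ is minimal at $t_i>0$, so
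$t_i$ is the right end point of its domain. Thus $x-t_ip_i$ lies in a proper face,
where the remaining terms form an optimal decomposition.
\end{itemize}
Fix a proper face $F$ of rank $\rho$.

\medskip\noindent\emph{Step 1. Some orthogonal pair is not contained in $F$.}
Assume the contrary. Then every proper face with more than one point lies in $F$.
By (iii) the optimal decompositions of interior states have two terms, so
$H\le\ln2$ on $\St$. Hence $\rho=2$ and $F$ is a balanced oval. Its center $x_0$
is the only minimizer of $\lambda$ on $F$.

For a state $x$ near $x_0$ write $x=\lambda(x)p+\mu(x)y$ with $p$ pure, and take
$f\in\T_p$. Then $f(p)=1$ and $f(y)=0$. Both $p$ and $y$ approach $F$ as
$x\to x_0$, so $f$ is not constant on $F$ when $x$ is close enough. The proper
face $\{f=0\}$ is then different from $F$, so it is a single point. Thus $y$ is
pure, and (\ref{eq:two}) holds near $x_0$.

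Fix an interior state $w$ and let $x$ minimize $\lambda$ on the set of states
$(1-\varepsilon)F+\varepsilon w$. Then $x$ is interior to $\St$. For small
$\varepsilon>0$ it is near $x_0$ and in the relative interior of this set. If
$\lambda(x)=1/2$, then $p$ and $y$ are both leading states. They are orthogonal by
Lemma \ref{lem:tangent}(b), so $x\in F$, which is false. Hence $\lambda(x)>1/2$,
and $\lambda$ is differentiable at $x$ with derivative $f$. Minimality makes $f$
constant on $F$, a contradiction.

\medskip\noindent\emph{Step 2. The maximum of $H$ exceeds $\ln\rho$.}
Extend the pair from Step 1 to a frame $p_1,\dots,p_k$. Let $y_0$ be the sum of a
frame of $F$. Use Lemma \ref{lem:tangent}(c) repeatedly to write
$y_{i-1}=z_i+y_i$, where $z_i\in Z_{p_i}$, $y_i\in C$, $f_i\in\T_{p_i}$,
$f_i(y_i)=0$ and $u(z_i)=f_i(y_{i-1})$. For $j\ne i$ we have $f_i(z_j)\ge0$,
because $f_i(p_j)=0$. Hence $f_i(y_{i-1})\le f_i(y_0)$ and $f_i(y_k)=0$. By (ii)
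we get $y_k=0$, and therefore
\[
\rho=u(y_0)=\sum u(z_i)\le\sum f_i(y_0).
\]
Each term is at most $\lambda(y_0)=1$. By Lemma \ref{lem:tangent}(b) equality
requires $p_i\in F$. So $k>\rho$, and thus $k=\rho+1$.

Put $x=\sum p_i$ and $x_j=x-p_j$. Each $x_j$ is the sum of a frame of a proper
face, so $\lambda(x_j)=1$. Let $q$ be a leading state of $x$ and let $f\in\T_q$.
By (ii) we have $f_j(q)>0$ for some $j$. Then $q$ is not a leading state of $x_j$,
so $f(x_j)<1$. Hence $\rho\lambda(x)=\sum_jf(x_j)<\rho+1$. The state $x/(\rho+1)$
has largest weight below $1/\rho$, and Lemma \ref{lem:bounds} gives the claim.

\medskip\noindent\emph{Step 3. Each $\T_p$ has one element.}
Fix $\theta$ with $0<\theta<\max H-\ln\rho$. Let $p$ be pure, let $f\in\T_p$, and
let $x$ maximize $H-\theta f$ on $\St$. Then $H(x)>\ln\rho$, so $x$ is interior
and the derivative of $H$ along $\St$ at $x$ is $\theta f$. An optimal
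decomposition $x=\sum t_ip_i$ has more than $\rho$ terms. By (ii) and (iii) it is
a frame with $\rho+1$ elements.

The Shannon entropy of a decomposition is an upper bound on $H$, and this bound is
attained at $x$. Varying the weights shows that $t_i$ is proportional to
$\exp(-\theta f(p_i))$. Replacing $p_i$ by a nearby pure state shows that
\[
f(z)\le f(p_i)u(z)\quad\text{for }z\in Z_{p_i}.
\]
By Lemma \ref{lem:tangent}(c) we can write $p=z+y$ with $z\in Z_{p_i}$, $y\in C$
and $u(z)=f_i(p)$ for some $f_i\in\T_{p_i}$. Then
\[
1=f(z)+f(y)\le f(p_i)f_i(p)+1-f_i(p).
\]
So $f_i(p)=0$ unless $p_i=p$. By (ii) the state $p$ belongs to the frame.

The other $\rho$ states form a frame of the proper face $G$ on which all members
of $\T_p$ vanish. Their sum $o$ depends only on $G$. Thus $x$ is proportional to
$e^{-\theta}p+o$ and does not depend on the choice of $f$. The derivative of $H$
at $x$ and the value $f(p)=1$ determine $f$, which we now denote $f_p$. As before,
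$f_p$ is continuous in $p$. Any frame of $G$ gives, together with $p$, an optimal
decomposition of $x$. By (iii) every pure state of $G$ is orthogonal to $p$.

\medskip\noindent\emph{Step 4. Each $Z_p$ is a linear space.}
First, $u-f_p$ vanishes on $Z_p$. Indeed, if $p+\varepsilon_kz_k$ is a multiple of
the pure state $q_k$, then $(u-f_{q_k})(z_k)\le0$. In the limit $u-f_p\le0$ on
$Z_p$, and the opposite inequality always holds.

Let $z_1,z_2\in Z_p$. By Step 3 the element $p+o$ is interior to $C$. For large
$N$, Lemma \ref{lem:tangent}(c) therefore gives $N(p+o)-z_1-z_2=z+y$ with
$z\in Z_p$ and $y\in G$. Put
\[
v=z_1+z_2+z-Np=No-y\in\spn G.
\]
For pure $q\in G$ we have $f_q(p)=0$, so $f_q(v)\ge0$. Lemma \ref{lem:tests}(c),
applied to the standard face $G$, gives $v\in G$. But $u(v)=(u-f_p)(v)=0$, so
$v=0$. Hence $-(z_1+z_2)=z-Np\in Z_p$. With $z_2=0$ this shows that $Z_p=-Z_p$,
and then it shows that $Z_p$ is closed under addition.

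\medskip
Theorem \ref{thm:A} now applies. Every oval summand is a face, so it is balanced
by the case $\rho=1$.
\end{proof}

\section{Applications}

\subsection{Information divergence}

In \cite{H1} a convex function defines a regret function, which is a Bregman
divergence when the function is differentiable. Theorem \ref{thm:B} therefore
lists all state spaces on which information divergence $D_{-H}$ is a Bregman
divergence on every face. If Fisher information is to exist as the second
derivative of $-H$, only the Jordan algebras remain.

\begin{cor}
A state space is a Jordan state space if and only if its entropy is concave and
twice differentiable in the relative interior of every face.
\end{cor}
\begin{proof}
The entropy of a Jordan state space is analytic inside each face. Conversely,
apply Theorem \ref{thm:B}. Near the center of a balanced oval we have
$H(x)=\ln2-\|x\|^2/2+O(\|x\|^4)$. If $H$ is twice differentiable there, then
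$\|x\|^2$ is a quadratic form and the oval is a ball.
\end{proof}

\subsection{Reversible dynamics}

A common postulate in physics is that any pure state can be taken to any other by
a reversible transformation. Under this postulate smoothness is automatic.

\begin{cor}
Assume that the affine automorphisms of a state space act transitively on its pure
states. Then the entropy is concave if and only if the state space is a direct sum
of copies of the state space of one simple Euclidean Jordan algebra.
\end{cor}
\begin{proof}
The pure states form an orbit of a compact Lie group, so the state space is
regular and Theorem \ref{thm:A} applies. For an invariant Euclidean structure the
pure states lie on a sphere, so every oval summand is a ball. The simple summands
are the convex hulls of the connected components of the set of pure states, and
the group permutes them transitively. The converse was proved in Section
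\ref{sec:sums}.
\end{proof}

\subsection{Generalized probabilistic theories}

A theory in which the entropy and the measurement entropy agree is called
\emph{monoentropic} in \cite{Barnum}. Theorem \ref{thm:A} classifies the regular
monoentropic state spaces when all tests are allowed. It also shows that for
regular state spaces this property follows from concavity alone. Every polytope is
regular, and the only polytopes in the list are simplices, so the theorem on
polytopes in \cite{Barnum} is the special case of finitely many pure states.

\section{Concluding remarks}

In \cite{H1} the state space of a $C^*$-algebra is given, and sufficiency singles
out the entropy among all convex functions. Here the entropy is given, and
concavity together with smoothness determines the possible state spaces. The
mechanism is the singularity of $-t\ln t$ at zero. Near a pure state it turns
concavity of the entropy into convexity of the largest weight. The spectral
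theorem, the covering law and the symmetry of transition probabilities are usually
postulated. On a regular state space the first two follow from this convexity, and
the third follows outside the oval summands.

The characterization problem remains open for state spaces that are not regular
and whose entropy is not differentiable. Proposition \ref{prop:convex} and Lemma
\ref{lem:tangent} still hold there, but strictly convex sets with corners and the
wedges of Section \ref{sec:wedge} show that the list becomes longer. In these
examples every state is a mixture of two pure states. We do not know whether every
state space with concave entropy is a direct sum of Jordan state spaces and spaces
with that property.

\end{document}
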